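# Studentized streaming kernel regression with provably adaptive local variance, regularization, and length scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence bands for kernel ridge regression when the inputs are chosen sequentially and the noise variance is unknown and may depend on the input and on the past. We show that the log-determinant inequality for sub-Gaussian noise remains true, *with exactly the same radius*, when the variance is replaced by corrected squared prediction residuals. A loose bound on one moment of order $q>2$ suffices to compute the correction. The width of the resulting band at a point reflects the noise of the observations used to predict that point. At a logarithmic cost, the band holds simultaneously over all regularization parameters and Matérn length scales, with the information gain evaluated at the selected values. For every design, it nearly matches the band of an oracle that faces Gaussian noise of known variances, up to an excess variance that we bound explicitly. We give an application to Kernel UCB, and an example where the band is polynomially narrower than bands proportional to the posterior standard deviation.

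## 1 Introduction

Sequential methods based on kernel regression use a confidence band to decide where to sample next. Such a band depends on the noise level, the regularization and the kernel. In practice, all three are fitted to the same adaptively collected data.

Durand, Maillard and Pineau (2017) gave guarantees for part of this practice. For $\sigma$-sub-Gaussian noise and a data-dependent regularization $\lambda\ge\lambda_\star$, their main theorem states that, with probability at least $1-\delta$, for all $t$ and $x$,
$$
|f_\star(x)-f_{\lambda,t}(x)|\le\sqrt{\frac{k_{\lambda,t}(x,x)}{\lambda}}\Big[\sqrt\lambda\|f_\star\|_{\mathcal K}+\sigma\sqrt{2\ln(1/\delta)+\ln\det(I+\mathbf K_t/\lambda_\star)}\Big].\tag{1}
$$
They then estimate $\sigma$ under a second-order condition, which forces the conditional variance to be constant. Thus one noise level serves the whole domain, the information gain is that of the smallest admissible regularization, and the kernel is fixed. Later empirical bounds allow varying variances, but they either keep a scalar noise level in the radius or work in finite dimension (see Section 5).

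Our first result, Theorem 2.1, is a Studentized form of the inequality behind (1). It needs neither light tails, nor symmetry, nor knowledge of the variances, and its radius is unchanged. Theorem 2.2 adds online tuning of the regularization and of the kernel. Corollary 3.1 makes both bounds computable from a loose moment bound, and Theorem 3.1 compares the tuned band with that of an oracle. Section 4 treats kernelized bandits, Section 5 discusses earlier work, and Section 6 works out an example with a nearly matching lower bound. Proofs are in the appendices.

## 2 Kernel streaming regression with martingale noise

Let $k$ be a continuous positive definite kernel on a compact set $\mathcal X$, with RKHS $\mathcal K$ and features $\phi(x)=k(x,\cdot)$. At time $t$ the learner picks $x_t$ and observes
$$y_t=f_\star(x_t)+\xi_t,\qquad f_\star\in\mathcal K .$$
There is a filtration $(\mathcal H_t)$ for which $x_t$ is predictable and $y_t$ is adapted. Writing $\mathbb E_{t-1}=\mathbb E[\cdot\,|\mathcal H_{t-1}]$, we assume only
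$$\mathbb E_{t-1}\xi_t=0,\qquad \sigma_t^2:=\mathbb E_{t-1}\xi_t^2<\infty .$$
Let $\hat y_t$ be any predictable forecast of $y_t$, and let $u_t=y_t-\hat y_t$ be the observed residual.

**Definition 2.1 (Variance proxy).** Let $a_t\ge0$ be predictable. A sequence $(v_t)$ is a *variance proxy with gains* $(a_t)$ if each round is of one of two types, chosen predictably.

- **(S) Studentized.** For some predictable $p_t\ge3\,\mathbb E_{t-1}\big[u_t^2\mathbf 1\{a_t|u_t|>1\}\big]$,
$$v_t=u_t^2\big(1+\min\{1,a_t|u_t|\}\big)+p_t .$$
- **(G) Sub-Gaussian.** $v_t$ is predictable and $\mathbb E_{t-1}e^{c\xi_t}\le e^{c^2v_t/2}$ for all $c\in\mathbb R$.

Our interest is in type (S), where $v_t$ can be taken close to $u_t^2$ once $a_t$ is small. Type (G) is included to recover (1).

Write $\phi_t=\phi(x_t)$. For $\rho>0$, define
$$
S_t=\sum_{i\le t}\xi_i\phi_i,\qquad A_t(\rho)=\rho I+\sum_{i\le t}v_i\phi_i\phi_i^\top,\qquad h_t(\rho)=\|\phi_t\|^2_{A_{t-1}(\rho)^{-1}},
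$$
and the empirical information gain
$$
\gamma_t(\rho)=\tfrac12\ln\det\big(A_t(\rho)/\rho\big)=\tfrac12\sum_{i\le t}\ln\big(1+v_ih_i(\rho)\big).
$$
Both $h_t$ and $\gamma_t$ are computable, since $\rho h_t(\rho)$ is the Gaussian process posterior variance at $x_t$ with noise variances $\rho/v_i$, $i<t$.

Let $\mathbf K_t=(k(x_i,x_j))_{i,j\le t}$ and $k_t(x)=(k(x,x_i))_{i\le t}$. The ridge weights at $x$ are $w=(\mathbf K_t+\lambda I)^{-1}k_t(x)$. The usual posterior quantities are
$$f_{\lambda,t}(x)=\sum_{i\le t}w_iy_i,\qquad k_{\lambda,t}(x,x)=k(x,x)-k_t(x)^\top w .$$
We also use a bias factor and a sandwich variance:
$$
b_{\lambda,t}(x)^2=k_{\lambda,t}(x,x)-\lambda|w|^2,\qquad s_{\lambda,\rho,t}(x)^2=\sum_{i\le t}v_iw_i^2+\frac{\rho}{\lambda^2}\,b_{\lambda,t}(x)^2 .
$$

**Theorem 2.1 (Studentized streaming kernel least-squares).** *Fix $\rho>0$ and $\delta\in(0,1)$, and let*
$$\beta_t=\sqrt{2\gamma_t(\rho)+2\ln(1/\delta)} .$$
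*Let $(v_t)$ be a variance proxy with gains $a_t\ge2(2+\beta_{t-1})\sqrt{h_t(\rho)}$. With probability at least $1-\delta$, simultaneously for all $t\ge0$, $x\in\mathcal X$ and $\lambda>0$,*
$$
\|S_t\|_{A_t(\rho)^{-1}}\le\beta_t\qquad\text{and}\qquad|f_\star(x)-f_{\lambda,t}(x)|\le\|f_\star\|_{\mathcal K}\,b_{\lambda,t}(x)+\beta_t\,s_{\lambda,\rho,t}(x).
$$

**Remark 2.1.** The construction is recursive: $\beta_{t-1}$ and $h_t$ are known before $y_t$ is observed. The estimator is ordinary kernel ridge regression, without truncation or reweighting.

**Remark 2.2.** Take rounds of type (G) with $v_t=\sigma^2$, and $\rho=\sigma^2\lambda_\star$. For $\lambda\ge\lambda_\star$ we have $b^2\le k_{\lambda,t}$ and $s^2\le\sigma^2k_{\lambda,t}/\lambda$. Hence Theorem 2.1 contains (1).

We now let $\rho$ and the kernel depend on the data. Write $k\preceq k'$ when $k'-k$ is a positive semidefinite kernel. Consider kernels $(k^z)_{z\in[0,\infty)^m}$ with $k^0=k$ and
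$$
k^z\preceq k^{z'}\preceq e^{|z-z'|_1}k^z\qquad\text{whenever } z'\le z\text{ coordinatewise.}\tag{2}
$$
A single kernel is the case $m=0$. Matérn kernels on a subset of $\mathbb R^d$ with length scales $r_j=r_0e^{z_j/(2\nu+d)}$ satisfy (2) with $m=d$. This is read off their spectral densities $(1+\sum_jr_j^2\omega_j^2)^{-\nu-d/2}$, the amplitude being absorbed in $\lambda$.

**Theorem 2.2 (Studentized streaming kernel least-squares with online tuning).** *Fix $\rho_\star>0$, $\kappa>0$ and $\delta\in(0,1)$. Let $(v_t)$ be a variance proxy with gains $a_t=2(2+\kappa)\sqrt{h_t(\rho_\star)}$, computed with the kernel $k$. With probability at least $1-\delta$, simultaneously for all $t\ge0$, $x\in\mathcal X$, $\lambda>0$, $\rho\ge\rho_\star$ and $z$,*
$$
\|S_t\|_{A_t(\rho)^{-1}}\le B_t(\rho)\qquad\text{and}\qquad|f_\star(x)-f_{\lambda,t}(x)|\le\|f_\star\|_{\mathcal K}\,b_{\lambda,t}(x)+B_t(\rho)\,s_{\lambda,\rho,t}(x).
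$$
*Here all quantities, including the norm, are computed with the kernel $k^z$ and the same $(v_t)$, and*
$$
B_t(\rho)=\max\Big\{\sqrt{2\gamma_t(\rho)+4+2\ell},\ \sqrt{2\gamma_t(\rho)+4}+2\ell/\kappa\Big\},
$$
$$
\ell=\ln\frac1\delta+(m+3)\ln\big((m+2)(\gamma_t(\rho)+2)\big)+2\ln\ln\frac{e\rho}{\rho_\star}+2\sum_{j=1}^m\ln(1+z_j).
$$
*If all rounds are of type (G), one may take $\kappa=\infty$.*

**Remark 2.3.** Any selection rule for $(\lambda,\rho,z)$ is covered, including cross-validation. With $v_t=\sigma^2$ and $\rho=\sigma^2\lambda$, the information gain in (1) is now evaluated at $\lambda$ instead of $\lambda_\star$.

**Remark 2.4.** A term of order $\ln\ln\rho$ is unavoidable. Take one point with $k=1$, standard Gaussian noise, $v_t=1$ and $\rho=t$. Then $\gamma_t(\rho)$ is constant, while $\limsup_t\|S_t\|^2_{A_t(\rho)^{-1}}/\ln\ln t=1$ by the law of the iterated logarithm.

## 3 Local variance estimation

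From now on, $m=0$ and $k(x,x)\le1$. The learner knows $C$, $\sigma_+$ and $q>2$ such that
$$\|f_\star\|_{\mathcal K}\le C,\qquad\mathbb E_{t-1}|\xi_t|^q\le\sigma_+^q .\tag{3}$$
The bound $\sigma_+$ may be very loose. Let $\hat y_t$ be $f_{1,t-1}(x_t)$ clipped to $[-C,C]$, and put $M=\sigma_++2C$. We take all rounds of type (S), with
$$p_t=3M^2\min\{1,Ma_t\}^{q-2}.\tag{4}$$

Since $\mathbb E_{t-1}|u_t|^q\le M^q$, we have $\mathbb E_{t-1}[u_t^2\mathbf 1\{a_t|u_t|>1\}]\le\min\{M^2,a_t^{q-2}M^q\}$. So (4) satisfies Definition 2.1, which proves the following.

**Corollary 3.1 (Fully empirical band).** *Under (3) and with the choice (4), the bands of Theorems 2.1 and 2.2 hold with $C$ in place of $\|f_\star\|_{\mathcal K}$. They depend only on the data and on known constants.*

We next measure the cost of not knowing the variances. Let
$$\bar\gamma(n)=\sup\Big\{\tfrac12\ln\det\Big(I+\sum_ic_i\phi(x_i')\phi(x_i')^\top\Big):\ c_i\ge0,\ \sum_ic_i\le n\Big\},$$
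where the supremum runs over finite families of points. This is the maximal information gain with fractional designs allowed. It is nondecreasing, and it is concave because $\ln\det$ is.

**Theorem 3.1 (Oracle inequality).** *Use the gains of Theorem 2.2. Fix $T\ge1$, $\rho\ge\rho_\star$, $\eta\in(0,1/4]$ and $\delta'\in(0,1)$, and put*
$$\Lambda=\max\{4(2+\kappa)^2,\ln(2T/\delta')\},\qquad n_T=3\Lambda\,\bar\gamma(5M^2T/\rho_\star)/\eta^2 .$$
*There are adapted variables $o_t\ge0$ with the following two properties.*

*(a) Let $s^\circ$ and $\gamma^\circ$ be defined like $s$ and $\gamma$, with $\sigma_t^2+o_t$ in place of $v_t$. With probability at least $1-3\delta'$, for all $t\le T$, $\lambda>0$ and $x$,*
$$
s_{\lambda,\rho,t}(x)^2\le(1+6\eta)\,s^\circ_{\lambda,\rho,t}(x)^2,\qquad\gamma_t(\rho)\le(1+10\eta)\,\gamma^\circ_t(\rho)+\eta .
$$

*(b) For any predictable $l_t\in[0,1]$ with $\sum_{t\le T}l_t\le L$, where $L$ is deterministic,*
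$$
\mathbb E\sum_{t\le T}l_to_t\le2C^2+4M^2\bar\gamma(T)+5M^2L^{2/q}\,n_T^{1-2/q}.
$$

**Remark 3.1.** With $o_t=0$, the quantities $s^\circ$ and $\gamma^\circ$ are those of an oracle that faces Gaussian noise and knows every $\sigma_t$. No assumption is made on the design or on the regularity of the variances. Taking $l_t=1$ shows that $\mathbb E\sum_{t\le T}o_t=o(T)$ whenever $\bar\gamma(T)\ln T=o(T)$, even if $\eta$ tends to zero slowly enough.

## 4 Application to kernelized bandits

Let $\mathbb X\subset\mathcal X$ be a finite set of arms, and let $\mathfrak R_T=\sum_{t\le T}(\max_{\mathbb X}f_\star-f_\star(x_t))$ be the regret. Since the band holds for all parameters at once, Kernel UCB may use the smallest available upper bound:
$$
x_t\in\operatorname*{argmax}_{x\in\mathbb X}\ \inf_{\lambda>0,\ \rho\ge\rho_\star}\Big\{f_{\lambda,t-1}(x)+C\,b_{\lambda,t-1}(x)+B_{t-1}(\rho)\,s_{\lambda,\rho,t-1}(x)\Big\}.\tag{5}
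$$

**Theorem 4.1 (Studentized Kernel UCB).** *Assume (3). Suppose that $\sigma_t\le\bar\sigma$ for some $\bar\sigma>0$, and that $\bar\gamma(n)\le cn^\alpha$ for $n\ge1$, with $\alpha\in(0,1)$. Let $\lambda_T$ be any deterministic sequence of exact order $T^{\alpha/(1+\alpha)}$, and let $G_T=c(T/\lambda_T)^\alpha$. As $T\to\infty$, with probability at least $1-\delta-o(1)$, rule (5) satisfies*
$$
\mathfrak R_T\le(2+o(1))\big(C\sqrt{\lambda_T}+\bar\sigma\sqrt{2G_T}\big)\sqrt{2TG_T}=O\big(T^{\frac{1+3\alpha}{2+2\alpha}}\big).
$$

**Remark 4.1.** To first order, this is the bound that (1) gives for Gaussian noise of known variance $\bar\sigma^2$ and a regularization tuned to the horizon. Rule (5) knows none of $\bar\sigma$, $c$, $\alpha$ or $T$, and the leading term involves neither $\sigma_+$ nor $q$.

## 5 Discussion and related works

**Concentration with a known noise level.** For rounds of type (G), the self-normalized inequality in Theorem 2.1 is due to de la Peña, Klass and Lai (2009), Abbasi-Yadkori et al. (2011) and, in Hilbert spaces, Abbasi-Yadkori (2013). Flynn and Reeb (2024) tighten the resulting bands and optimize the ridge parameter for a fixed mixture. The factor $\sqrt{\gamma_t}$ is necessary in the worst case (Lattimore, 2023; Hu and Simchi-Levi, 2026).

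Dimension-free Bernstein and Bennett inequalities were obtained by Akhavan et al. (2025), Metelli et al. (2025) and Janz (2026). Inequalities of this kind are normalized by the conditional variances, which are not observed in our model.

**Concentration with an unknown noise level.** Zhao et al. (2023), Jun and Kim (2024) and Martinez-Taboada, Gonzalez and Ramdas (2025) give empirical bounds for bounded or sub-Gaussian noise. In these bounds the residuals set the radius of an ellipsoid whose shape depends only on the design.

Whitehouse, Wu and Ramdas (2023a) and Chugg and Ramdas (2025) normalize by an empirical covariance, for bounded vectors in $\mathbb R^d$. The first bound depends on $d$. The general inequality behind the second is vacuous while the covariance is singular, which is always the case in an infinite-dimensional RKHS.

Closest in aim is the work of Ramdas and Martinez-Taboada (2026, Section 4.2). They construct nonasymptotic confidence sets of sandwich type for adaptive linear regression in $\mathbb R^d$, from predictable forecasts and a known sub-Gaussian constant.

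For heavy tails, the Gaussian radius was known with $v_t=\xi_t^2$ under conditional symmetry (de la Peña et al., 2009). It was also known with $v_t=\frac13\xi_t^2+\frac23\sigma_t^2$, by an inequality of Delyon (2009); see Chugg and Ramdas (2025). The latter leaves $\frac23\sigma_+^2$ in the leading term when only a loose bound is available. To our knowledge, Theorem 2.1 is the first result that attains this radius in infinite dimension from observed residuals and a vanishing correction, without symmetry or light tails.

**Proof techniques.** The sandwich variance is classical (White, 1980). The one-step recursion for the self-normalized norm goes back to Lai and Wei (1982). The comparison with $\ln(1+x)$ follows Fan, Grama and Liu (2015). Its use with predictable forecasts, and the weighted union bound, follow Howard et al. (2021). Akhavan et al. (2025) also take a union bound over regularizers. The ordering of RKHSs by length scale was used by Bull (2011) and Wang and de Freitas (2014). Lemma B.1 adapts the idea of an evolving normalization from Goranci et al. (2026). The main new ingredient is case (S) of Lemma A.1.

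**Bandit optimization.** The regret bound of Durand et al. carries a factor $\sigma_+/\sigma$, and it is sublinear only for $\alpha<1/2$. The exponent in Theorem 4.1 is that of Whitehouse, Wu and Ramdas (2023b), who assume a known sub-Gaussian constant. Elimination algorithms achieve a better exponent (Valko et al., 2013). The gain in Theorem 4.1 lies in the noise assumptions and in what the learner must know.

## 6 Illustrative example

Let $\mathcal X=\{1,2\}$, $k(x,x')=\mathbf 1\{x=x'\}$, $f_\star=0$ and $\sigma_+\ge1$. The two points are sampled alternately, $n$ times each. The noise is an independent random sign at point 1 and is zero at point 2.

Take $\lambda=1$. A band proportional to $\sqrt{k_{\lambda,t}(x,x)}$ has the same width at both points, whatever its data-dependent multiplier. Coverage at point 1 forces this width to be at least of order $n^{-1/2}$ with constant probability. The Studentized band is polynomially narrower at point 2, since $1-1/q>1/2$.

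**Proposition 6.1.** *Let $\delta<1/4$.*

*(a) With $\rho=M^2$ and the smallest admissible gains, the empirical band from Theorem 2.1 has width $O\big(M(\ln(n/\delta)/n)^{1-1/q}\big)$ at point 2.*

*(b) Consider any interval for $f_\star(2)$ that has coverage $1-\delta$ under all models satisfying (3). For $n$ large, with probability at least $1/2-\delta$ in this example, its length is at least $\frac{\sigma_+}2\big(\frac{\ln(1/(2\delta))}{2n}\big)^{1-1/q}$.*

Thus some correction depending on $\sigma_+$ is necessary. In this example, (4) yields the optimal width up to replacing $\ln(1/\delta)$ by $\ln(n/\delta)$.

## 7 Conclusion

Corrected squared residuals can replace the noise variance in streaming kernel regression without changing the confidence radius (Theorem 2.1). The regularization and the Matérn length scales can then be tuned freely (Theorem 2.2). The band tracks that of a known-variance oracle under any design (Theorem 3.1).

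Some limitations remain. When the noise is known to be Gaussian with constant variance, a pooled variance estimate can be tighter at rarely visited points. Length scales of the Gaussian kernel do not satisfy (2). Finally, a bound on the norm of $f_\star$ is still required.

## Appendix A. Studentized martingale control

Fix a kernel and $\rho$, and write $R_t=\|S_t\|_{A_t^{-1}}$ and $\Psi_t=\frac12R_t^2-\gamma_t$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

**Lemma A.1 (One-step control).** *Let $\theta\in(0,1]$. Then $\mathbb E_{t-1}e^{\theta(\Psi_t-\Psi_{t-1})}\le1$ in every round of type (G), and in every round of type (S) in which $a_t\ge2(2+\theta R_{t-1})\sqrt{h_t}$.*

**Proof.** We condition on $\mathcal H_{t-1}$ and drop the index $t$. If $h=0$, nothing changes, so let $h>0$. Put $\mu=\langle\phi,A_{t-1}^{-1}S_{t-1}\rangle/\sqrt h$, so that $|\mu|\le R_{t-1}$. After whitening by $A_{t-1}^{-1/2}$, only the coordinate along $A_{t-1}^{-1/2}\phi$ is updated. Hence
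$$
R_t^2-R_{t-1}^2=\frac{(\mu+\sqrt h\,\xi)^2}{1+vh}-\mu^2,\qquad2(\gamma_t-\gamma_{t-1})=\ln(1+vh).\tag{6}
$$

*Type (G).* Let $c=1+vh$, and let $Z$ be an independent standard Gaussian variable. Then
$$
\mathbb Ee^{(\mu+\sqrt h\xi)^2/(2c)}=\mathbb Ee^{Z(\mu+\sqrt h\xi)/\sqrt c}\le\mathbb Ee^{Z\mu/\sqrt c+Z^2(c-1)/(2c)}=\sqrt c\,e^{\mu^2/2}.
$$
This is the claim for $\theta=1$. Jensen's inequality gives it for $\theta<1$.

*Type (S).* Let $\mathcal B=\{a|u|>1\}$, $\varepsilon=\min\{1,a|u|\}$ and $\omega=1+\varepsilon$. Set
$$
c=1+ph,\qquad U=u\sqrt{h/c},\qquad\bar\mu=\mu/\sqrt c-\mathbb EU,\qquad X=\bar\mu U,\qquad W=U^2 .
$$
Since $\xi=u-\mathbb Eu$, we have $\mu+\sqrt h\xi=\sqrt c(\bar\mu+U)$. Also $1+vh=c(1+\omega W)$. Dropping the term $-\ln c\le0$, equation (6) gives $2(\Psi_t-\Psi_{t-1})\le D-(\mu^2-\bar\mu^2)$, where
$$
D=\frac{(\bar\mu+U)^2}{1+\omega W}-\bar\mu^2-\ln(1+\omega W)=\frac{2X+W-\omega X^2}{1+\omega W}-\ln(1+\omega W).
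$$
The condition on $p$ reads $3\,\mathbb E[W\mathbf 1_{\mathcal B}]\le1-1/c$. Moreover,
$$\mu^2=c(\bar\mu+\mathbb EU)^2\ge2\bar\mu(\bar\mu+\mathbb EU)-\bar\mu^2/c .$$
Together these give
$$
\mu^2-\bar\mu^2\ge2\bar\mu\,\mathbb EU+\bar\mu^2(1-1/c)\ge\mathbb E[2X+3X^2\mathbf 1_{\mathcal B}].
$$
It is therefore enough to prove the pointwise inequality
$$
e^{\theta D/2}\le1+\theta X+\tfrac32\theta X^2\mathbf 1_{\mathcal B}.\tag{7}
$$
Indeed, taking expectations in (7) and using $1+y\le e^y$ yields $\mathbb Ee^{\theta D/2}\le e^{\theta(\mu^2-\bar\mu^2)/2}$.

*Proof of (7) outside $\mathcal B$.* If $u=0$, both sides equal $1$. Otherwise $\varepsilon=a|u|\in(0,1]$. Let $N=a/\sqrt h\ge4+2\theta|\mu|$, so that $|U|\le\varepsilon/N$.

Splitting $\mathbb EW$ along $\mathcal B$ gives $(\mathbb EU)^2\le\mathbb EW\le N^{-2}+\frac13<1$. Thus $|\bar\mu|\le|\mu|+1$, and
$$
\theta|X|\le\Big(\frac N2-1\Big)\frac\varepsilon N,\qquad\frac{\omega W}\varepsilon+W\le\frac{3\varepsilon}{N^2}\le\frac\varepsilon N .
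$$
Adding the two bounds gives $\theta|X|+\omega W/\varepsilon+W\le\varepsilon/2\le1-1/\omega$. Consequently
$$
(1-\theta|X|)(1-\omega W/\varepsilon)\ge(1+\omega W)/\omega .\tag{8}
$$
We now use, in turn, $\ln(1+\omega W)\ge\omega W/(1+\omega W)$, the inequality $-2\omega XW\le\varepsilon W+\omega^2WX^2/\varepsilon$, and (8):
$$
D-2X\le\frac{-\omega X^2-\varepsilon W-2\omega XW}{1+\omega W}\le-\frac{\omega X^2(1-\omega W/\varepsilon)}{1+\omega W}\le-\frac{X^2}{1-\theta|X|}.
$$
For $|y|<1$ we have $\ln(1+y)\ge y-y^2/(2(1-|y|))$. Since $\theta^2\le\theta$, it follows that $\theta D/2\le\ln(1+\theta X)$.

*Proof of (7) on $\mathcal B$.* The first expression for $D$ is nonincreasing in $\omega$, so we may replace $\omega$ by $1$:
$$
D\le1-\frac{(1-X)^2}{1+W}-\ln(1+W)=2X-X^2+\frac{W(1-X)^2}{1+W}-\ln(1+W).
$$
By Cauchy–Schwarz,
$$
(1-X)^2\le\Big(\frac{2W}{2+W}+2X^2\Big)\Big(\frac{2+W}{2W}+\frac12\Big)=\Big(\frac{2W}{2+W}+2X^2\Big)\frac{1+W}W .
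$$
Since $\ln(1+W)\ge2W/(2+W)$, we obtain $D\le\min\{1,2X+X^2\}$.

This implies $e^{D/2}\le1+X+\frac32X^2$, as we check in two cases.

- If $X\notin[-2,\frac12]$, the right side is at least $15/8>\sqrt e$.
- If $X\in[-2,\frac12]$, then $y=X+X^2/2$ satisfies $y\le\frac58$ and $y^2\le\frac{25}{16}X^2$. The function $(e^y-1-y)/y^2$ is increasing and is below $\frac{16}{25}$ at $y=\frac58$. Hence $e^y\le1+y+X^2$.

Finally, $e^{\theta D/2}\le1+\theta(e^{D/2}-1)$ by concavity of $y\mapsto y^\theta$. This proves (7). ∎

**Proof of Theorem 2.1.** Let $\tau$ be the first time at which $R_t>\beta_t$. For $t\le\tau$ we have $R_{t-1}\le\beta_{t-1}$, so Lemma A.1 with $\theta=1$ shows that $e^{\Psi_{t\wedge\tau}}$ is a supermartingale. It starts at $1$, and it exceeds $1/\delta$ at time $\tau$. Hence $\mathbb P(\tau<\infty)\le\delta$.

For the band, let $V_t=\sum_{i\le t}\phi_i\phi_i^\top$ and $g=(V_t+\lambda I)^{-1}\phi(x)$. The push-through identity gives $\langle g,\phi_i\rangle=w_i$ and
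$$|w|^2+\lambda\|g\|^2=\langle\phi(x),g\rangle=k_{\lambda,t}(x,x)/\lambda .$$
So $\lambda\|g\|=b_{\lambda,t}(x)$ and $\|g\|_{A_t(\rho)}=s_{\lambda,\rho,t}(x)$. Since $f_{\lambda,t}(x)-f_\star(x)=\langle g,S_t\rangle-\lambda\langle g,f_\star\rangle$, Cauchy–Schwarz gives
$$
|f_\star(x)-f_{\lambda,t}(x)|\le\|f_\star\|_{\mathcal K}\,b_{\lambda,t}(x)+R_t\,s_{\lambda,\rho,t}(x)\tag{9}
$$
for all $t$, $x$ and $\lambda$. ∎

**Proof of Theorem 2.2.** By (9), it suffices to bound $R_t$.

*Monotonicity.* For given $(v_t)$, the quantities $R_t$, $h_t$ and $\gamma_t$ depend only on the scaled kernel $k^z/\rho$. We have
$$R_t^2=\sup_g\Big\{2\sum_{i\le t}\xi_ig(x_i)-\sum_{i\le t}v_ig(x_i)^2-\rho\|g\|^2\Big\},$$
and the same formula gives $h_t$ when the linear term is $2g(x_t)$ and the quadratic sum stops at $t-1$. Increasing a kernel for $\preceq$ enlarges its RKHS and decreases norms. So $R_t$ and $h_t$ are nondecreasing in the scaled kernel.

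The same holds for $\gamma_t=\frac12\ln\det(I+\rho^{-1}\mathbf D^{1/2}\mathbf K_t\mathbf D^{1/2})$, where $\mathbf D=\operatorname{diag}(v_i)$. Multiplying the kernel by $c\ge1$ multiplies $\gamma_t$ by at most $c$.

With the extra coordinate $z_0=\ln(\rho/\rho_\star)$, the scaled kernels satisfy (2) on $[0,\infty)^{m+1}$. In particular, $h_t$ is largest for $k/\rho_\star$.

*One parameter value.* Fix a scaled kernel and numbers $G,y>0$. Set
$$r=\max\{\sqrt{2G+2y},\sqrt{2G}+2y/\kappa\},\qquad\theta=\min\{1,\kappa/r\}.$$
Then $\theta(r^2/2-G)\ge y$. This is clear if $\theta=1$, and it follows from $r(r-2y/\kappa)\ge2G$ otherwise.

Let $\tau$ be the first time at which $R_t>r$. For $t\le\tau$ we have $\theta R_{t-1}\le\kappa$, so $e^{\theta\Psi_{t\wedge\tau}}$ is a supermartingale by Lemma A.1. Since $\gamma_t$ is nondecreasing in $t$,
$$
\mathbb P(\exists t:\ R_t>r,\ \gamma_t\le G)\le e^{-y}.\tag{10}
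$$

*Union bound.* For $n\ge1$ let $J=(m+1)(n+1)$. For $\mathbf i\in\{0,1,\dots\}^{m+1}$ let
$$
\pi_{n,\mathbf i}=\frac1{n(n+1)}\prod_{j=0}^m\frac J{(i_j+J)(i_j+J+1)} .
$$
These weights sum to one by telescoping. Apply (10) at the parameter $\mathbf i/J$, with $G=n+1$ and $y=\ln(1/(\delta\pi_{n,\mathbf i}))$. With probability at least $1-\delta$, none of these events occurs.

On this event, take any $t$ and $(z_0,\dots,z_m)$, with information gain $\gamma$. Choose $n=\lfloor\gamma\rfloor+1$ and $i_j=\lfloor Jz_j\rfloor$. The grid kernel dominates the given one, and is at most $e^{1/(n+1)}\le1+1/n$ times it. Its information gain is thus at most $n+1$. Therefore $R_t\le r$ for the grid kernel, and hence for the given one.

Finally, $G\le\gamma+2$, and
$$
\pi_{n,\mathbf i}^{-1}\le(n+1)^2(J+1)^{m+1}\prod_{j=0}^m(1+z_j)^2\le\big((m+2)(\gamma+2)\big)^{m+3}\prod_{j=0}^m(1+z_j)^2 .
$$
So $y\le\ell$ and $r\le B_t(\rho)$. ∎

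## Appendix B. Local variance estimation

**Lemma B.1.** *Write $A_t=A_t(\rho_\star)$ and $h_t=h_t(\rho_\star)$. Let $(c_t)$ be adapted, with $\mathbb E_{t-1}e^{c_th_t}\le1$. With probability at least $1-\delta'$, for all $t\le T$,*
$$Z_t:=\sum_{i\le t}c_i\phi_i\phi_i^\top\preceq\ln(2T/\delta')\,A_t .$$

**Proof.** Let $H_t=A_t^{-1/2}Z_tA_t^{-1/2}$ and $F_t=\operatorname{tr}(e^{H_t}-I)$. At step $t$ we work in the span of $\phi_1,\dots,\phi_t$. This space is predictable and invariant under all the operators involved.

We have $H':=A_{t-1}^{-1/2}Z_tA_{t-1}^{-1/2}=H_{t-1}+c_th_t\,\psi\psi^\top$ for a predictable unit vector $\psi$ (if $h_t=0$, nothing changes). The Golden–Thompson inequality $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ gives
$$
\mathbb E_{t-1}\operatorname{tr}e^{H'}\le\operatorname{tr}e^{H_{t-1}}+(\mathbb E_{t-1}e^{c_th_t}-1)\,\psi^\top e^{H_{t-1}}\psi\le\operatorname{tr}e^{H_{t-1}} .
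$$

Next, $H_t=P^\top H'P$ with $P=A_{t-1}^{1/2}A_t^{-1/2}$. The operator $I-P^\top P$ is positive semidefinite, with trace $v_th_t/(1+v_th_t)\le1$. For a unit eigenvector $g$ of $H_t$, apply Jensen's inequality to the spectral measure of $H'$ at $Pg$, completed by an atom at $0$:
$$
e^{\langle g,H_tg\rangle}\le\langle Pg,e^{H'}Pg\rangle+1-\|Pg\|^2 .
$$
Summing over an eigenbasis gives $\operatorname{tr}e^{H_t}\le\operatorname{tr}e^{H'}+1$. Hence $\mathbb E_{t-1}F_t\le F_{t-1}+1$.

It follows that $F_t+2T-t$ is a supermartingale started at $2T$. The span has dimension at most $t\le2T-t$, so this supermartingale dominates the trace of $e^{H_t}$ on the span. Ville's inequality concludes the proof. ∎

**Proof of Theorem 3.1.** Define
$$
I_t=\mathbf 1\{\Lambda h_t(\rho_\star)u_t^2>\eta^2\},\qquad\zeta_t=u_t^2(1-I_t),\qquad\bar\zeta_t=\mathbb E_{t-1}\zeta_t,\qquad o'_t=p_t+(v_t-p_t)I_t .
$$
Let $e_t=f_\star(x_t)-\hat y_t$ and $o_t=e_t^2+o_t'$. When $I_t=0$ we have $a_t|u_t|\le\eta$. Therefore
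$$
\zeta_t+o'_t\le v_t\le(1+\eta)\zeta_t+o'_t,\qquad\bar\zeta_t+o_t'\le\sigma_t^2+o_t .\tag{11}
$$

*Part (a).* The variable $Y=\Lambda h_t(\rho_\star)\zeta_t/\eta$ lies in $[0,\eta]$. Thus $\mathbb E_{t-1}e^{\pm Y}\le\exp((\eta\pm1)\mathbb E_{t-1}Y)$, and Lemma B.1 applies to both sequences
$$c_t^\pm=\frac\Lambda\eta\big(\pm(\zeta_t-\bar\zeta_t)-\eta\bar\zeta_t\big).$$
From now on write $A_t=A_t(\rho)\succeq A_t(\rho_\star)$ and $h_t=h_t(\rho)\le h_t(\rho_\star)$. By the same computation, $\exp\sum_{i\le t}c_i^+h_i$ is a supermartingale. With probability at least $1-3\delta'$, for all $t\le T$, we thus have
$$
\pm\sum_{i\le t}(\zeta_i-\bar\zeta_i)\phi_i\phi_i^\top\preceq\eta\sum_{i\le t}\bar\zeta_i\phi_i\phi_i^\top+\eta A_t,\qquad\sum_{i\le t}\zeta_ih_i\le(1+\eta)\sum_{i\le t}\bar\zeta_ih_i+\eta .\tag{12}
$$

Let $A'_t$, $h'_t$ and $\gamma_t'$ be built from the weights $\bar\zeta_i+o'_i$, and let $A_t''$ be built from $\zeta_i+o'_i$. By (11) and (12),
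$$A''_t\preceq A_t\preceq(1+\eta)A_t'',\qquad\pm(A_t''-A_t')\preceq\eta A_t'+\eta A_t .$$
Rearranging gives
$$
\frac{1-\eta}{1+\eta}A'_t\preceq A_t\preceq\frac{(1+\eta)^2}{1-\eta-\eta^2}A_t'\preceq(1+6\eta)A_t' .
$$
Since $s=\|g\|_{A_t}$ for the vector $g$ used in (9), the upper bound and (11) prove the first claim. The lower bound gives $h_i\le\frac{1+\eta}{1-\eta}h_i'$.

For $0\le x\le\eta^2$ and $y\ge0$, we have $x\le(1+x)\ln(1+x)$ and $(1+x)(1+y)\le(1+x+y)^{1+x}$. As $(1+\eta^2)^2\le1+\eta$, these give
$$x+\ln(1+y)\le(1+\eta)\ln(1+x+y).$$
We apply this with $x=\bar\zeta_ih_i$, after using (11) and (12):
$$
\begin{aligned}
2\gamma_t&\le\sum_{i\le t}\big[(1+\eta)\zeta_ih_i+\ln(1+o'_ih_i)\big]\\
&\le(1+\eta)^3\sum_{i\le t}\ln\big(1+(\bar\zeta_i+o_i')h_i\big)+2\eta\ \le\ \frac{(1+\eta)^4}{1-\eta}\,2\gamma_t'+2\eta .
\end{aligned}
$$
The last factor is at most $1+10\eta$ for $\eta\le1/4$, and $\gamma_t'\le\gamma_t^\circ$ by (11).

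*Part (b).* Write $\gamma=\gamma_T(\rho_\star)$. Since $\mathbb Ev_t\le5M^2$, concavity gives $\mathbb E\gamma\le\bar\gamma(5M^2T/\rho_\star)$.

Let $\chi_t=\min\{1,Ma_t\}$. From $v_t\ge u_t^2$ and $v_t\ge p_t$ we get
$$v_th_t(\rho_\star)\ge\eta^2I_t/\Lambda,\qquad v_th_t(\rho_\star)\ge3\chi_t^q/\Lambda .$$
As $\ln(1+x)\ge2x/3$ on $[0,1/2]$, it follows that $\sum_tI_t\le3\Lambda\gamma/\eta^2$ and $\sum_t\chi_t^q\le\Lambda\gamma$. Both sums thus have expectation at most $n_T$.

Now $o_t'\le3M^2\chi_t^{q-2}+2u_t^2I_t$, and $\mathbb E\sum_tl_t|u_t|^q\le M^qL$ because $l_t$ is predictable. Hölder's inequality for the measure $\mathbb E\sum_tl_t(\cdot)$ gives
$$\mathbb E\sum_{t\le T}l_to_t'\le5M^2L^{2/q}n_T^{1-2/q}.$$

It remains to bound the forecast errors. Let $\tilde e_t=f_{1,t-1}(x_t)-f_\star(x_t)$, so that $|e_t|\le|\tilde e_t|$. Let $\tilde h_t=k_{1,t-1}(x_t,x_t)\le1$ and $Q_t=\|S_t-f_\star\|^2_{(V_t+I)^{-1}}$. The computation in (6), with $v=1$ and $\mu=\tilde e_t/\sqrt{\tilde h_t}$, gives
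$$\mathbb E_{t-1}Q_t-Q_{t-1}=\frac{\tilde h_t\sigma_t^2-\tilde e_t^2}{1+\tilde h_t}.$$
We sum over $t$, using $Q_T\ge0$, $Q_0\le C^2$ and $\sum_t\tilde h_t/(1+\tilde h_t)\le2\bar\gamma(T)$. This yields $\mathbb E\sum_te_t^2\le2C^2+4M^2\bar\gamma(T)$. ∎

## Appendix C. Application to kernelized bandits

**Proof of Theorem 4.1.** Write $\lambda=\lambda_T$, $G=G_T$ and $\rho=\bar\sigma^2\lambda$. For large $T$ we have $1\le\lambda\le T$ and $\rho\ge\rho_\star$. Let $b_t=b_{\lambda,t-1}(x_t)$ and $s_t=s_{\lambda,\rho,t-1}(x_t)$.

On the event of Theorem 2.2, the index of $x_t$ in (5) is at least $\max_{\mathbb X}f_\star$. It is also at most $f_\star(x_t)+2Cb_t+2B_T(\rho)s_t$. Hence
$$
\mathfrak R_T\le2\sqrt T\Big(C\big(\textstyle\sum_tb_t^2\big)^{1/2}+B_T(\rho)\big(\sum_ts_t^2\big)^{1/2}\Big).\tag{13}
$$

Let $l_t=k_{\lambda,t-1}(x_t,x_t)\in[0,1]$. Since $l_t\le(\lambda+1)\ln(1+l_t/\lambda)$, we have
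$$\sum_tb_t^2\le\sum_tl_t\le L:=2(\lambda+1)G .$$

Let $g_t=(V_{t-1}+\lambda I)^{-1}\phi_t$. The Sherman–Morrison formula gives
$$g_tg_t^\top=(1+l_t/\lambda)\big[(V_{t-1}+\lambda I)^{-1}-(V_t+\lambda I)^{-1}\big].$$
By telescoping, $\sum_{t>i}\langle g_t,\phi_i\rangle^2\le2l_i/\lambda$. Since $(s_t^\circ)^2\le\bar\sigma^2l_t/\lambda+\sum_{i<t}o_i\langle g_t,\phi_i\rangle^2$, we get
$$
\sum_t(s_t^\circ)^2\le\frac1\lambda\Big(\bar\sigma^2L+2\sum_tl_to_t\Big),\qquad\gamma_T^\circ(\rho)\le\bar\gamma\Big(\frac{T+\sum_to_t/\bar\sigma^2}\lambda\Big).
$$

Apply Theorem 3.1 with $\eta=1/\ln T$ and $\delta'=1/T$. Then $n_T=O(T^\alpha\ln^3T)$. This is negligible compared with both $T$ and $L\asymp T^{2\alpha/(1+\alpha)}$. By part (b) and Markov's inequality, $\sum_to_t=o(T)$ and $\sum_tl_to_t=o(L)$ with probability $1-o(1)$.

Part (a) then gives $\sum_ts_t^2\le(2+o(1))\bar\sigma^2G$ and $\gamma_T(\rho)\le(1+o(1))G$. As $\ell=O(\ln T)$, we also have $B_T(\rho)\le(1+o(1))\sqrt{2G}$. Substituting in (13) completes the proof. ∎

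## Appendix D. The two-point example

**Proof of Proposition 6.1.** (a) Here $v_t\le5M^2$, so $\gamma_{2n}\le\ln(1+5n)$. Thus $N=2(2+\beta_{2n})$ satisfies $N^2=O(\ln(n/\delta))$.

At point 2 the residuals vanish, so $v_t=p_t$. Moreover $h_t=1/A$, where $A$ is $\rho$ plus the sum of the earlier proxies at that point. Put $\bar A=M^2N^2(n/N^2)^{2/q}\ge M^2$. We always have $p_t\le3M^2$, and (4) gives $p_t\le3\bar A/n$ once $A\ge\bar A$. So the final value of $A$ is at most $7\bar A$. The half-width at point 2 is
$$\frac{C+\beta_{2n}\sqrt A}{n+1}=O\big(M(N^2/n)^{1-1/q}\big).$$

(b) We use the rare-event argument of Bahadur and Savage (1956). Let $\pi=\ln(1/(2\delta))/(2n)$. Consider the alternative in which observations at point 2 equal $\frac{\sigma_+}2\pi^{-1/q}$ with probability $\pi$, and zero otherwise. Their mean is $\Delta=\frac{\sigma_+}2\pi^{1-1/q}$. For large $n$ we have $\pi\le1/2$, and (3) holds.

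Under this alternative, all $n$ observations at point 2 vanish with probability $(1-\pi)^n\ge2\delta$. Conditionally on this event, the data have the same law as in the example. So in the example the interval contains $\Delta$ with probability at least $1/2$. It also contains $0$ with probability at least $1-\delta$, which proves the claim. ∎
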